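\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}_\phi(\mathbf{p},r)}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{Compact Robust Counterparts and a Sharp Approximation Threshold for Rank-Dependent Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a rank-dependent evaluation under the worst probability vector in a $\phi$-divergence ball. For inverse $S$-shaped probability weighting, Jin, Laeven and den Hertog proved that a cutting-plane method, which solves two non-convex programs per iteration, converges. We show that it can need exponentially many iterations, and replace it by a single robust counterpart with an explicit error bound. The counterpart is valid for weighting functions of any shape and consists of linear constraints on the losses and one bilinear constraint. For fixed accuracy and equally likely states, its size is nearly linear in the number of states. Deleting the bilinear constraint leaves a relaxation whose error is, up to any tolerance, at most the largest violation of second-order stochastic dominance by the robust evaluation. For every continuous weighting function, divergence and radius, we prove that guaranteeing a smaller error is NP-hard. We also give a fully polynomial approximation scheme for the worst-case evaluation of a fixed decision, whose exact computation we show to be NP-hard.
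\end{abstract}

\noindent\textit{OR/MS Classification}: Programming: Stochastic. Decision analysis: Risk. Analysis of algorithms: Computational complexity.

\section{Introduction}
A decision-maker who works from data faces two difficulties at once: outcomes are random, and their probabilities are known only approximately.

Rank-dependent utility \citep{Q82} describes attitudes toward the first difficulty. It passes tail probabilities through a distortion, or probability weighting, function $h$. In experiments $h$ is typically inverse $S$-shaped, that is, first concave and then convex \citep{TK92,P98}. A standard response to the second difficulty is to plan for the worst member of a set of probability vectors \citep{GS89}, such as a $\phi$-divergence ball $\D$ around an estimate $\bp$ \citep{BT13}.

\citet{JLH} combine the two models on a space of $m$ states and study
\begin{equation}\label{intro}
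\inf_{\ba\in\A}\ \sup_{\bq\in\D}\ \int -u(f(\ba,\mathbf X))\,\mathrm d(h\circ\bq),
\end{equation}
where $\ba$ is a decision, $f(\ba,\mathbf X)$ its random payoff and $u$ a utility function. For concave $h$ they derive a convex robust counterpart. For piecewise-linear inverse $S$-shaped $h$ they reformulate the \emph{nominal} problem as a system with one bilinear constraint (their Theorem~9). This reformulation does not carry over to the robust problem, where the convex part of $h$ places an infimum inside the supremum. They therefore generate probability vectors as cuts. Their Theorems~10 and~11, which they single out as their master theorem, state that this method terminates and that its value converges to \eqref{intro} as the tolerances vanish. Each iteration solves two non-convex programs to global optimality, and no bound on the number of iterations is stated.

In this paper, we strengthen that result in four ways.
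\begin{itemize}
\item We reduce \eqref{intro} to \emph{one} rank-independent program, for \emph{every} distortion function and every divergence (Theorem~\ref{thm:RC}). Like the nominal reformulation, it has a single bilinear constraint with $m$ products. For Lipschitz $h$, bounded losses and uniform $\bp$, accuracy $\epsilon$ takes $O(m\epsilon^{-1}\log m+\epsilon^{-6}\log^5m)$ constraints. The cutting-plane method can need $e^{m/64}$ iterations at a fixed accuracy (Proposition~\ref{prop:cuts}).
\item We determine the best error achievable in polynomial time. For continuous $h$ and losses in $[0,1]$, let $\Gamma$ be the largest amount by which the robust evaluation violates second-order stochastic dominance. Without its bilinear constraint, our program yields a decision within $\Gamma+\epsilon$ of optimal (Theorem~\ref{thm:relax}). Guaranteeing any error below $\Gamma$ is NP-hard, for each fixed $h$, $\phi$ and $r$ (Theorem~\ref{thm:hard}).
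\item We deduce a dichotomy. Under Kullback--Leibler or modified $\chi^2$ ambiguity of any radius, a continuous and strictly increasing $h$ admits arbitrary accuracy in polynomial time if and only if it is concave, unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:gamma}).
\item We evaluate a fixed decision to accuracy $\epsilon$ in $O(m+\epsilon^{-6})$ operations, uniformly in $h,\phi,\bp,r$ and without a global solver (Theorem~\ref{thm:eval}). Under standard complexity assumptions, neither this bound nor the construction of the counterpart can be made polynomial in $\log(1/\epsilon)$ (Theorem~\ref{thm:exact}).
\end{itemize}

\subsection{Related Literature}
The closest work is \citet{JLH}. Other studies of non-concave distortions use different ambiguity sets. \citet{CLM25} and \citet{PWW25} give conditions under which $h$ may be replaced by its concave envelope; Proposition~1 of \citet{JLH} shows that this generally fails here. \citet{LWW26} compute worst-case values over Wasserstein balls when convexification fails, and \citet{LPST26} treat moment sets. \citet{GLWZ26} cover Kullback--Leibler neighborhoods, but for concave distortions. NP-hardness is known for particular non-convex criteria such as Value-at-Risk \citep{BR07}. We know of no earlier polynomial-size counterpart of \eqref{intro} for general non-concave $h$ and general $\phi$, and of no earlier approximation threshold.

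Several of our tools are borrowed. Lemma~\ref{lem:rep} extends the law invariance of worst-case expectations over divergence balls \citep{S17}; for a single event, see \citet{JG16}. We use the linear programs for tail integrals of \citet{RU02}, and recover quantiles as differences of such integrals, as do \citet{WHP10}. Writing a dynamic program as a linear system is classical \citep{MRC90}, as is rounding in constrained path problems \citep{H92}. The last step in the proof of Theorem~\ref{thm:exact} resembles a reduction of \citet{AA11}. The proof of Theorem~\ref{thm:hard} builds on the encoding of two-prover games as quadratic programs by \citet{FL92} and \citet{BR95}. It attaches independent random coordinates to labels, a device used for norm maximization by \citet{GRSW16}. The idea that the gap of a relaxation can be the exact hardness threshold for a whole class of problems is familiar from \citet{R08}.

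Section~\ref{sec:setup} fixes notation and Section~\ref{sec:RC} derives the counterpart. Sections~\ref{sec:eval} and~\ref{sec:relax} treat worst-case evaluation and the convex relaxation. Section~\ref{sec:ex} works out an example and Section~\ref{sec:end} concludes. Proofs are collected in Electronic Companion~\ref{app}.

\section{Setup and Notation}\label{sec:setup}
\subsection{Rank-Dependent Evaluation}
A \emph{distortion function} is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. All random variables in this paper take finitely many values. For a loss $Z$, put $S_Z(v)\triangleq\mathbb P(Z>v)$ and, for any $v_0\le\min Z$,
\begin{equation}\label{choquet}
\rho_h(Z)\triangleq v_0+\int_{v_0}^\infty h(S_Z(v))\,\mathrm dv .
\end{equation}
If $Z$ takes the values $z_1\ge\dots\ge z_n$ with cumulative probabilities $0=P_0\le P_1\le\dots\le P_n=1$, then
\begin{equation}\label{sum}
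\rho_h(Z)=\sum_{k=1}^n\big(h(P_k)-h(P_{k-1})\big)z_k=z_n+\sum_{k=1}^{n-1}h(P_k)(z_k-z_{k+1}).
\end{equation}
We write $\rho_{h,\bq}(\bz)$ for the evaluation of a loss vector $\bz\in\mathbb R^m$ under a probability vector $\bq$.

\subsection{$\phi$-Divergence Ambiguity Sets}
Given a nominal probability vector $\bp$ and a radius $r>0$, the set $\D$ consists of all probability vectors $\bq$ with $I_\phi(\bq,\bp)\triangleq\sum_ip_i\phi(q_i/p_i)\le r$. The \emph{robust evaluation} is
\[
R_h(\bz)\triangleq\sup_{\bq\in\D}\rho_{h,\bq}(\bz).
\]
It is non-decreasing in $\bz$ and in $h$, and it commutes with adding a constant to $\bz$. Hence it is $1$-Lipschitz in $\bz$ for the maximum norm.

\subsection{Problem Formulation and Assumptions}
A decision $\ba$ in a non-empty set $\A$ causes the loss $z_i(\ba)\triangleq-u(f(\ba,\mathbf x_i))\in\mathbb R$ in state $i$. Problem \eqref{intro} reads
\begin{equation}\label{P}\tag{P}
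V\triangleq\inf_{\ba\in\A}R_h(\bz(\ba)).
\end{equation}
We need only two standing assumptions.
\begin{assumption}
There are $m\ge2$ states, and $p_{\min}\triangleq\min_ip_i>0$.
\end{assumption}
\begin{assumption}
The function $\phi:[0,\infty)\to[0,\infty]$ is convex, lower-semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$.
\end{assumption}
Non-negativity of $\phi$ is no restriction, since subtracting a supporting line at $1$ leaves $I_\phi$ unchanged.

\subsection{Further Notation}
Let $[n]\triangleq\{1,\dots,n\}$ and $\osc(Z)\triangleq\max Z-\min Z$. The concave envelope of $h$ is $\hat h$, and its modulus of continuity is $\omega_h(\eta)\triangleq\sup\{h(t')-h(t):0\le t'-t\le\eta\}$. For $\mu\ge1$ we define the distortion function
\[
h_\mu(t)\triangleq h(\min\{1,\mu t\}).
\]
Note that $(h_\mu)_{\mu'}=h_{\mu\mu'}$ and $h\le h_\mu\le h+\omega_h(1-1/\mu)$.

Let $Z^\downarrow$ be the non-increasing function on $(0,1)$ with the law of $Z$, and let $T_Z(s)\triangleq\int_0^sZ^\downarrow$. When a vector $\bz\in\mathbb R^m$ is used as a random variable, the probabilities are $\bp$. Linear programming duality gives
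\begin{equation}\label{tail}
T_\bz(s)=\max\Big\{\sum_i\xi_iz_i:0\le\xi_i\le p_i,\ \sum_i\xi_i=s\Big\}=\min_{\tau\in\mathbb R}\Big\{s\tau+\sum_ip_i(z_i-\tau)_+\Big\}.
\end{equation}
We write $Z\preceq Y$ if $T_Z\le T_Y$ on $[0,1]$. This is the increasing convex order: as a loss, $Z$ is better than $Y$ in the sense of second-order stochastic dominance. By Strassen's theorem, $Z\preceq Y$ if and only if the two can be coupled so that $Z\le\mathbb E[Y\mid Z]$ \citep[Section~4.A]{SS07}.

\section{Robust Counterpart for Arbitrary Distortion Functions}\label{sec:RC}
When $h$ is not concave, the supremum over $\bq$ is a non-convex problem and cannot be dualized as it stands. We first rewrite it as a choice among curves that do not depend on the ranking of the states. We then approximate this choice by a longest-path problem, which has an exact linear dual.

\subsection{From Probability Vectors to Profiles}
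\begin{definition}
A \emph{profile} is a continuous, piecewise-linear distortion function $\psi$. Its \emph{cost} is $C(\psi)\triangleq\int_0^1\phi(\psi'(s))\,\mathrm ds$. The set of profiles of cost at most $r$ is denoted by $\Psi$.
\end{definition}
One may read $\psi(s)$ as the probability that nature assigns to the worst outcomes of total nominal probability $s$. Part (iii) of the next lemma is a form of the majorization inequality of \citet{HLP52}. It lets us round profiles without any smoothness of $\phi$.

\begin{lemma}\label{lem:cost}
Let $\psi$ and $\tilde\psi$ be profiles.
\begin{enumerate}
\item[(i)] Some concave profile of cost $C(\psi)$ lies above $\psi$.
\item[(ii)] If $\tilde\psi$ interpolates $\psi$ linearly on a finite set containing $0$ and $1$, then $C(\tilde\psi)\le C(\psi)$.
\item[(iii)] If $\tilde\psi$ is concave and $\tilde\psi\le\psi$, then $C(\tilde\psi)\le C(\psi)$.
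\end{enumerate}
\end{lemma}

For any random variable $Z$, define
\begin{equation}\label{rep}
R_h(Z)\triangleq\sup_{\psi\in\Psi}\rho_{h\circ\psi}(Z).
\end{equation}
This depends only on the law of $Z$. By Lemma~\ref{lem:cost}(i), the supremum may be restricted to concave profiles.

\begin{lemma}\label{lem:rep}
For $\bz\in\mathbb R^m$, the two definitions of $R_h(\bz)$ agree. Moreover, for $\mu\ge1$,
\begin{gather}
S_Z\le\mu S_Y\quad\Longrightarrow\quad R_h(Z)\le R_{h_\mu}(Y),\label{shift}\\
R_h(Y)\le R_{h_\mu}(Y)\le R_h(Y)+\omega_h(1-1/\mu)\osc(Y).\label{mod}
\end{gather}
\end{lemma}

\subsection{A Network of Profiles}
Fix an integer $N\ge2$, which controls the accuracy, and set
\[
\lambda\triangleq\frac N{N-1},\qquad L\triangleq1+\lceil N\log(1/p_{\min})\rceil,\qquad B\triangleq2NL .
\]
The \emph{grid} consists of $s_0\triangleq0$ and $s_l\triangleq\lambda^{l-L}$ for $l\in[L]$. Thus $s_1\le p_{\min}$ and $s_L=1$. Put $d_l\triangleq s_l-s_{l-1}$. When a vector $\by\in\mathbb R^L$ is used as a random variable, the probabilities are $d_1,\dots,d_L$. To $\bz\in\mathbb R^m$ we associate its averaged quantiles
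\[
\bar y_l(\bz)\triangleq\big(T_\bz(s_l)-T_\bz(s_{l-1})\big)/d_l,\qquad l\in[L].
\]
They are non-increasing in $l$ and lie between $\min\bz$ and $\max\bz$.

\begin{lemma}\label{lem:bin}
We have $S_\bz\le\lambda S_{\bar\by(\bz)}$ and $S_{\bar\by(\bz)}\le\lambda S_\bz$.
\end{lemma}

A \emph{segment} $e$ joins a point $(s_l,s_j)$ to a point $(s_{l'},s_{j'})$, where $0\le l<l'\le L$ and $0\le j<j'\le L$. It is the graph of an affine function $\psi_e$ and has the finite cost $C_e\triangleq(s_{l'}-s_l)\phi(\psi_e')$. Choose any integer \emph{weight} $b_e$ with
\[
BC_e/r\le b_e\le BC_e/r+2 .
\]
The slack means that approximate values of $\phi$ suffice. With $g\triangleq h_{\lambda^3}$, the \emph{reward} of $e$ is the linear function
\[
G_e(\by)\triangleq\sum_{k=l+1}^{l'}\big(g(\psi_e(s_k))-g(\psi_e(s_{k-1}))\big)y_k .
\]
The network has nodes $(l,j,b)$ with $l,j\in\{0,\dots,L\}$ and $b\in\{0,\dots,B\}$. Each segment $e$ gives an arc from $(l,j,b)$ to $(l',j',b+b_e)$ whenever $b+b_e\le B$. We keep only the nodes reachable from the origin $o\triangleq(0,0,0)$, and call those of the form $(L,L,b)$ \emph{terminal}. The network is acyclic and has $O(NL^5)$ arcs. Let $W(\by)$ be the largest total reward of a path from $o$ to a terminal node. Such a path exists, because the diagonal from $(0,0)$ to $(1,1)$ has cost zero.

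\begin{lemma}\label{lem:net}
If $y_1\ge\dots\ge y_L$, then $R_{h_\lambda}(\by)\le W(\by)\le R_{h_{\lambda^3}}(\by)$.
\end{lemma}

\subsection{Reformulation into a Single Program}
For given $(\ba,c)$, consider the following system. Its variables are $z_i,\bar q_i,y_l,\tau_l,w_{il},\xi_{il}$, for $i\in[m]$ and $l\in[L]$, and a potential $\pi_\nu$ for each node $\nu$. Constraints range over all $i$ and $l$.
\begin{subequations}\label{RC}
\begin{align}
&z_i\ge-u(f(\ba,\mathbf x_i)),\qquad y_1\ge\dots\ge y_L,\label{RCa}\\
&w_{il}\ge0,\qquad w_{il}\ge z_i-\tau_l,\qquad s_l\tau_l+\sum_{i=1}^mp_iw_{il}\le\sum_{k=1}^ld_ky_k,\label{RCb}\\
&\pi_o=0,\qquad\pi_{\nu'}\ge\pi_\nu+G_e(\by)\ \text{ for each arc }\nu\xrightarrow{e}\nu',\qquad\pi_\nu\le c\ \text{ for terminal }\nu,\label{RCc}\\
&0\le\xi_{il}\le p_i,\qquad\sum_{i=1}^m\xi_{il}=s_l,\qquad\bar q_i=\sum_{l=1}^L\xi_{il},\label{RCd}\\
&\sum_{l=1}^L\sum_{k=1}^ld_ky_k\le\sum_{i=1}^m\bar q_iz_i.\label{RCe}
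\end{align}
\end{subequations}
The decision enters only through \eqref{RCa}, which is convex when $u(f(\cdot,\mathbf x_i))$ is concave. Constraint \eqref{RCe} is bilinear, and all others are linear. We can now state the main result.

\begin{theorem}\label{thm:RC}
Let $h$ be any distortion function. System \eqref{RC} has $O(mL+NL^5)$ variables and constraints. For every $(\ba,c)$,
\[
R_{h_{\lambda^4}}(\bz(\ba))\le c\quad\Longrightarrow\quad\eqref{RC}\text{ is solvable}\quad\Longrightarrow\quad R_h(\bz(\ba))\le c .
\]
In particular, \eqref{RC} is solvable whenever $R_h(\bz(\ba))\le c-\omega_h(4/N)\osc(\bz(\ba))$.
\end{theorem}

Let $V_N$ be the infimum of $c$ subject to $\ba\in\A$ and \eqref{RC}.

\begin{corollary}\label{cor}
(i) If $\osc(\bz(\ba))\le M$ on $\A$, then $V\le V_N\le V+M\omega_h(4/N)$.

(ii) Suppose that the losses are non-negative, possibly unbounded. If, for some $\beta>0$, $h(\mu t)\le\mu^\beta h(t)$ whenever $\mu\ge1$ and $\mu t\le1$, then $V\le V_N\le\lambda^{4\beta}V$.
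\end{corollary}

Part (i) gives the convergence asserted by Theorem~11 of \citet{JLH} for every continuous $h$, with a rate and from one program. The robust evaluation may also appear as a constraint $R_h(\bz(\ba))\le c$. System \eqref{RC} is then an inner approximation of the feasible set, and it becomes an outer approximation when $c$ is raised by $M\omega_h(4/N)$.

\begin{remark}\label{rem:prelec}
For H\"older continuous $h$, which includes all continuous piecewise-linear functions and the family of \citet{TK92}, error $\epsilon M$ requires a size polynomial in $1/\epsilon$. The function $h(t)=1-\exp(-(-\log(1-t))^\alpha)$, $0<\alpha<1$, of \citet{P98} is not H\"older continuous at $1$. For it we obtain only the quasi-polynomial bound $N=\exp(O(\log^{1/\alpha}(1/\epsilon)))$. The dependence on $m$ is the same in both cases.
\end{remark}

\begin{remark}
The nominal problem corresponds to letting $\Psi$ contain only the identity, and the network only the diagonal. Theorems~\ref{thm:RC}, \ref{thm:relax} and~\ref{thm:hard} hold in that case with the same proofs.
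\end{remark}

\section{Solving the Robust Problem I: Worst-Case Evaluation}\label{sec:eval}
To evaluate one decision, \citet{JLH} call a global solver. When the losses are fixed, we can round rewards instead of costs. The resulting bound does not involve $\omega_h$, so it is polynomial for Prelec's function too.

\begin{theorem}\label{thm:eval}
Let $h$ be a right-continuous distortion function, and let the numbers $t_j\triangleq\min\{t:h(t)\ge j/N\}$, $j=0,\dots,N$, be given. For any $\bz\in\mathbb R^m$, one can find $\bq\in\D$ with
\[
\rho_{h,\bq}(\bz)\ge R_h(\bz)-2\osc(\bz)/N
\]
using $O(m+N^6)$ arithmetic operations, roundings and evaluations of $\phi$. The implied constant is absolute.
\end{theorem}

Some approximation is unavoidable in Theorems~\ref{thm:RC} and~\ref{thm:eval}.

\begin{theorem}\label{thm:exact}
Let $\phi(t)=(t-1)^2$ and $r=1$. Let the input consist of rational $\bp$, $\bz$, $c$ and $\epsilon>0$, and a convex, piecewise-linear $h$ with slopes at most $2$, all encoded in binary.
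\begin{enumerate}
\item[(i)] It is NP-hard to compute $R_h(\bz)$ within $\epsilon\osc(\bz)$.
\item[(ii)] Unless $\mathrm{NP}=\mathrm{coNP}$, one cannot construct in polynomial time a rational system of linear constraints and one bilinear inequality that is solvable if $R_h(\bz)\le c-\epsilon\osc(\bz)$ and unsolvable if $R_h(\bz)>c$.
\end{enumerate}
\end{theorem}
Such an $h$ is linear near $0$, so it is also inverse $S$-shaped in the sense of \citet{JLH}.

\section{Solving the Robust Problem II: Convex Relaxation}\label{sec:relax}
We next ask what is lost by deleting the bilinear constraint. In this section, $h$ is continuous and the losses are scaled so that $\bz(\ba)\in[0,1]^m$ on $\A$.

\subsection{The Relaxation and its Optimality}
\begin{definition}
The \emph{dominance defect} of $(h,\phi,r)$ is
\[
\Gamma\triangleq\sup\big\{R_h(Z)-R_h(Y):Z\preceq Y,\ Z\text{ and }Y\text{ take values in }[0,1]\big\}.
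\]
\end{definition}
This number depends on the preferences alone, not on $m$, $\bp$ or $\A$. Consider
\begin{equation}\label{Pcvx}\tag{P-cvx}
V_N^{\mathrm{cvx}}\triangleq\inf\big\{c:\ba\in\A,\ \eqref{RCa}\text{--}\eqref{RCc},\ \by\in[0,1]^L\big\}.
\end{equation}
This is a convex program if $\A$ is convex and each $u(f(\cdot,\mathbf x_i))$ is concave, whatever the shape of $h$.

\begin{theorem}\label{thm:relax}
Let $\epsilon_N\triangleq\omega_h(4/N)$. Then $V_N^{\mathrm{cvx}}\le V+\epsilon_N$, and every feasible solution of \eqref{Pcvx} satisfies $R_h(\bz(\ba))\le c+\Gamma+\epsilon_N$. In particular, an optimal solution satisfies
\[
R_h(\bz(\ba))\le V+\Gamma+2\epsilon_N .
\]
\end{theorem}

Call an instance \emph{linear} if $\A$ is a polytope given by inequalities, $\bz(\cdot)$ is affine, and these data and $\bp$ are rational. Then \eqref{Pcvx} is a linear program. Suppose that $r$ is rational and that $\phi$ can be evaluated to any number of bits in polynomial time, as the usual divergences can. For fixed $h,\phi,r$ and any fixed $\gamma>\Gamma$, a decision within $\gamma$ of optimal is then computable in polynomial time. To obtain rational coefficients, one first replaces $h$ by a rational piecewise-linear function at a small uniform distance $\eta$. This changes $R_h$ by at most $\eta$ and $\Gamma$ by at most $2\eta$.

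The next theorem shows that $\Gamma$ is the exact threshold.

\begin{theorem}\label{thm:hard}
Fix a continuous distortion function $h$, a divergence function $\phi$, a radius $r$, and $0\le\gamma<\Gamma$. Given a linear instance with uniform $\bp$, it is NP-hard to find $\ba\in\A$ with $R_h(\bz(\ba))\le V+\gamma$.
\end{theorem}

\subsection{The Size of the Threshold}
Without ambiguity, it is classical that a distorted expectation respects $\preceq$ exactly when $h$ is concave \citep[see][]{CKS87}. The following proposition quantifies this. It also shows that ambiguity never raises the threshold, and that it often cannot remove it. For $0<s<1$, let
\[
\Phi_s(t)\triangleq s\,\phi\Big(\frac ts\Big)+(1-s)\,\phi\Big(\frac{1-t}{1-s}\Big).
\]

\begin{proposition}\label{prop:gamma}
\begin{enumerate}
\item[(i)] We always have $\Gamma\le\max(\hat h-h)$.
\item[(ii)] If $R_h=\rho_g$ for a distortion function $g$, then $\Gamma=\sup(\hat g-g)$. In particular, the threshold of the nominal problem is $\max(\hat h-h)$.
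\item[(iii)] Let $h$ be strictly increasing and $\phi$ strictly convex. If there are $0<s<t_0<1$ such that $\Phi_s(t_0)>r$ and $h$ is not concave on $[t_0,1]$, then $\Gamma>0$.
\item[(iv)] Let $h$ be strictly increasing and $\phi$ strictly convex, with $\phi(t)/t\to\infty$ as $t\to\infty$. Then, for every $r$, $\Gamma=0$ if and only if $h$ is concave.
\end{enumerate}
\end{proposition}

\section{Example: Total Variation Ambiguity}\label{sec:ex}
Let $\phi(t)=|t-1|$ and $0<r<2$. This is the divergence in the inverse $S$-shaped experiments of \citet{JLH}. Every $\psi\in\Psi$ satisfies $\psi(s)-s\le\int_0^1(\psi'-1)_+=C(\psi)/2\le r/2$. Conversely, let $0<P_1<\dots<P_n=1$. The profile through the origin and the points $(P_k,\min\{1,P_k+r/2\})$ has slope above $1$ only on its first piece, so it lies in $\Psi$. Hence
\begin{equation}\label{tv}
R_h=\rho_g,\qquad\text{where }g(0)=0\text{ and }g(s)=h(\min\{1,s+r/2\})\text{ for }s>0 .
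\end{equation}
For continuous $h$, Proposition~\ref{prop:gamma}(ii) shows that $\Gamma$ is the largest gap between the restriction of $h$ to $[r/2,1]$ and the concave envelope of that restriction.

Now take $r=1/2$, and let $h$ be the inverse $S$-shaped function that linearly interpolates
\[
(0,0),\qquad(1/16,1/10),\qquad(3/4,3/8),\qquad(1,1).
\]
Its slopes are $8/5$, $2/5$ and $5/2$. The robust threshold is $0.35$ and the nominal threshold is $0.385$. Let $m$ be even, let $\bp$ be uniform, and set $\A=\{\ba\in[0,1]^m:\sum_ia_i=m/2\}$ and $\bz(\ba)=\ba$.

\begin{proposition}\label{prop:cuts}
In this instance $V\ge3/8$, whereas every $\mathcal U\subset\D$ with $1\le|\mathcal U|<e^{m/64}$ satisfies
\[
\min_{\ba\in\A}\max_{\bq\in\mathcal U}\rho_{h,\bq}(\bz(\ba))\le\frac38-\frac1{40}.
\]
Consequently, Algorithm~3 of \citet{JLH} needs at least $e^{m/64}$ iterations for any tolerance below $1/40$.
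\end{proposition}
The obstacle applies to every method that bounds $V$ from below by a finite list of probability vectors. System \eqref{RC} reaches any fixed accuracy on this instance with $O(m\log m)$ constraints.

\section{Concluding Remarks}\label{sec:end}
Up to a controlled error, divergence ambiguity does not change the type of program needed to optimize a rank-dependent model: one bilinear constraint suffices, for any shape of $h$. Removing that constraint costs at most the dominance defect, and no polynomial-time method has a better guarantee unless $\mathrm P=\mathrm{NP}$.

Our results concern worst-case complexity, and we have not tested them numerically. The network is large, so an implementation would generate violated paths instead of listing \eqref{RCc}. It would be of interest to lower the exponent of $N$, and to obtain polynomial size for the function of Prelec in Remark~\ref{rem:prelec}. Theorem~\ref{thm:hard} uses general polytopes, and smaller errors may be achievable on special feasible sets such as the simplex.

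\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\section*{Online Appendix}
\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cost}}]
For (i), reorder the linear pieces of $\psi$ by decreasing slope. The cost is unchanged. The new value at $s$ is the largest integral of $\psi'$ over a set of measure $s$, which is at least $\psi(s)$. Part (ii) is Jensen's inequality on each interpolation interval.

For (iii), let $0=\sigma_0<\dots<\sigma_n=1$ be the breakpoints of $\tilde\psi$ and $\alpha_1>\dots>\alpha_n\ge0$ its slopes. By (ii), we may assume that $\psi$ is affine between these points too, with slopes $\beta_k$. If $\alpha_n=0$, both profiles equal $1$ on the last interval. It then contributes equally to both costs, and we discard it and lower $n$ by one. Now all $\alpha_k$ are positive, and $\psi-\tilde\psi$ vanishes at $\sigma_0$ and $\sigma_n$. Choose subgradients $\kappa_k\in\partial\phi(\alpha_k)$, which are non-increasing in $k$. Summation by parts gives
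\[
\sum_{k=1}^n(\sigma_k-\sigma_{k-1})\big(\phi(\beta_k)-\phi(\alpha_k)\big)\ge\sum_{k=1}^n\kappa_k(\sigma_k-\sigma_{k-1})(\beta_k-\alpha_k)=\sum_{k=1}^{n-1}(\kappa_k-\kappa_{k+1})(\psi-\tilde\psi)(\sigma_k)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rep}}]
Number the states so that $z_1\ge\dots\ge z_m$, and let $P_k$ and $Q_k$ be the cumulative sums of $\bp$ and $\bq$. For $\bq\in\D$, the profile $\psi$ through the points $(P_k,Q_k)$ has cost $I_\phi(\bq,\bp)\le r$. For $\psi\in\Psi$, the vector with entries $q_k=\psi(P_k)-\psi(P_{k-1})$ lies in $\D$, by Lemma~\ref{lem:cost}(ii). In both cases \eqref{sum} gives $\rho_{h,\bq}(\bz)=\rho_{h\circ\psi}(\bz)$. The two suprema therefore agree.

Let $\psi$ be a concave profile and $s\le\mu s'$. Since $\psi$ is non-decreasing and $\psi(t)/t$ is non-increasing, $\psi(s)\le\min\{1,\mu\psi(s')\}$. Thus $h(\psi(s))\le h_\mu(\psi(s'))$, and \eqref{choquet} yields \eqref{shift}. Finally, \eqref{mod} follows from \eqref{sum} and $h\le h_\mu\le h+\omega_h(1-1/\mu)$.
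\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bin}}]
Fix $v$ and put $s=S_\bz(v)$. Then $\bz^\downarrow>v$ on $(0,s)$ and $\bz^\downarrow\le v$ on $(s,1)$. Since $\bar y_l(\bz)$ is the average of $\bz^\downarrow$ over $(s_{l-1},s_l)$, it exceeds $v$ if $s_l\le s$ and does not if $s_{l-1}\ge s$. If $s$ is a grid point, this gives $S_{\bar\by(\bz)}(v)=s$. Otherwise $s_{l-1}<s<s_l$ for some $l$, and $S_{\bar\by(\bz)}(v)\in\{s_{l-1},s_l\}$. Here $s>0$, so $s\ge p_{\min}\ge s_1$. Hence $l\ge2$ and $s_l=\lambda s_{l-1}$, which proves both inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:net}}]
The segments of a path from $o$ to a terminal node form a profile $\psi$ of cost $\sum_eC_e\le(r/B)\sum_eb_e\le r$. By \eqref{sum}, the reward of the path is $\rho_{g\circ\psi}(\by)$, where $g=h_{\lambda^3}$. This proves the upper bound.

For the lower bound, let $\psi\in\Psi$ be concave, and put
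\[
\psi_1(s)\triangleq\lambda^{-1}\psi(s)+(1-\lambda^{-1})s .
\]
This profile is concave and strictly increasing, and $\psi_1(s)\ge s$. Convexity of $\phi$ and $\phi(1)=0$ give $C(\psi_1)\le r/\lambda$. Let $\theta_l$ be the largest grid point not exceeding $\psi_1(s_l)$. Then $\theta_0=0$ and $\theta_L=1$. For $l\ge1$ we have $\psi_1(s_l)\ge s_1$, so
\[
\theta_l\ge\psi_1(s_l)/\lambda\ge\psi(s_l)/\lambda^2 .
\]
Let $\psi_2$ be the least concave majorant of the points $(s_l,\theta_l)$, $l=0,\dots,L$. Then $\psi_2\le\psi_1$. In particular, $\psi_2<1$ on $[0,1)$, so its last slope, and hence every slope, is positive. Its vertices are among the points $(s_l,\theta_l)$. Thus $\psi_2$ is a profile made of at most $L$ segments. By Lemma~\ref{lem:cost}(iii), $C(\psi_2)\le r/\lambda$. The total weight of these segments is therefore at most
\[
B/\lambda+2L=B(1-1/N)+B/N=B,
\]
and they form a path from $o$ to a terminal node. For every $l$ we have $g(\psi_2(s_l))\ge g(\theta_l)\ge h_\lambda(\psi(s_l))$. The second formula in \eqref{sum} now gives $W(\by)\ge\rho_{g\circ\psi_2}(\by)\ge\rho_{h_\lambda\circ\psi}(\by)$. Take the supremum over $\psi$.
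\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:RC}}]
Block \eqref{RCc} has $O(BL^4)=O(NL^5)$ variables and constraints, and the other blocks have $O(mL)$. For fixed $\by$, block \eqref{RCc} is solvable if and only if $W(\by)\le c$. For necessity, add its inequalities along a path. For sufficiency, let $\pi_\nu$ be the largest reward of a path from $o$ to $\nu$.

Suppose that \eqref{RC} has a solution. By \eqref{tail}, block \eqref{RCb} implies
\begin{equation}\label{dom}
T_\bz(s_l)\le\sum_{k=1}^ld_ky_k,\qquad l\in[L].
\end{equation}
Again by \eqref{tail}, block \eqref{RCd} implies $\sum_i\bar q_iz_i\le\sum_lT_\bz(s_l)$. Together with \eqref{RCe}, this forces equality in every inequality of \eqref{dom}. Hence $\by=\bar\by(\bz)$. Monotonicity, Lemma~\ref{lem:bin} with \eqref{shift}, and Lemma~\ref{lem:net} give
\[
R_h(\bz(\ba))\le R_h(\bz)\le R_{h_\lambda}(\by)\le W(\by)\le c .
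\]

Conversely, suppose that $R_{h_{\lambda^4}}(\bz(\ba))\le c$. Take $\bz=\bz(\ba)$ and $\by=\bar\by(\bz)$. For each $l$, let $\tau_l$ and $(\xi_{il})_i$ be optimal in \eqref{tail} at $s=s_l$. Set $w_{il}=(z_i-\tau_l)_+$ and $\bar q_i=\sum_l\xi_{il}$. Then \eqref{RCa}, \eqref{RCb}, \eqref{RCd} and \eqref{RCe} hold. By Lemma~\ref{lem:net}, and Lemma~\ref{lem:bin} with \eqref{shift} applied to $h_{\lambda^3}$,
\[
W(\by)\le R_{h_{\lambda^3}}(\by)\le R_{h_{\lambda^4}}(\bz)\le c ,
\]
so \eqref{RCc} is solvable too. The last assertion follows from \eqref{mod} and $1-\lambda^{-4}\le4/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Theorem~\ref{thm:RC} gives $V\le V_N\le\inf_{\ba\in\A}R_{h_{\lambda^4}}(\bz(\ba))$. Part (i) follows from \eqref{mod}. In part (ii) we have $h_{\lambda^4}\le\lambda^{4\beta}h$, and we apply \eqref{choquet} with $v_0=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eval}}]
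Constant $\bz$ is trivial, so rescale to $\min\bz=0$ and $\max\bz=1$. Put $\underline z_i=\lfloor Nz_i\rfloor/N$ and $\underline h(t)=\lfloor Nh(t)\rfloor/N=\max\{j:t_j\le t\}/N$. For every $\bq$,
\[
0\le\rho_{h,\bq}(\bz)-\rho_{\underline h,\bq}(\underline\bz)\le2/N .
\]
It thus suffices to maximize $\rho_{\underline h,\bq}(\underline\bz)$ exactly over $\D$.

Let $v_1>\dots>v_n=0$ be the distinct entries of $\underline\bz$, so that $n\le N+1$. Let $P_k$ be the nominal probability of $\{i:\underline z_i\ge v_k\}$, and $P_0=0$. These numbers are found in $O(m+N)$ operations. Define the \emph{score} of a profile $\psi$ as
\[
N^2\rho_{\underline h\circ\psi}(\underline\bz)=\sum_{k=1}^{n-1}N(v_k-v_{k+1})\cdot N\underline h(\psi(P_k)).
\]
Each term is a non-negative integer, and the sum is at most $N^2$. By Lemma~\ref{lem:rep}, the largest score in $\Psi$ is $N^2R_{\underline h}(\underline\bz)$.

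Let $\psi\in\Psi$ be concave with the largest score. Let $\theta_k$ be the largest element of $\Theta\triangleq\{t_0,\dots,t_N,1\}$ not exceeding $\psi(P_k)$. Then $\underline h(\theta_k)=\underline h(\psi(P_k))$. The least concave majorant of the points $(P_k,\theta_k)$ is a profile below $\psi$. It lies in $\Psi$ by Lemma~\ref{lem:cost}(iii), and it has the same score. Hence some optimal profile has all its vertices in $\{P_0,\dots,P_n\}\times\Theta$.

This set has $O(N^2)$ points, joined by $O(N^4)$ line pieces of finite non-negative slope. Cost is additive over pieces. So is the score, if a piece from abscissa $P_k$ to $P_{k'}$ receives the terms with index in $\{k+1,\dots,k'\}$. The cost and score of one piece take $O(N^2)$ operations to compute. Process the points from left to right, and record for each point and each integer score the least cost of reaching that point from $(0,0)$ with that score. This takes $O(N^6)$ operations. Select the largest score at $(1,1)$ whose cost is at most $r$, and trace back its profile $\psi$. Finally, set
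\[
q_i=p_i\,\frac{\psi(P_k)-\psi(P_{k-1})}{P_k-P_{k-1}}\qquad\text{when }\underline z_i=v_k .
\]
Then $\bq\in\D$ by Lemma~\ref{lem:cost}(ii), and $\rho_{\underline h,\bq}(\underline\bz)=R_{\underline h}(\underline\bz)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
We reduce from \textsc{Subset Sum}: given positive integers $A_1,\dots,A_n\le K$, decide whether some subset sums to $K$. Put
\[
w_k=A_k/K,\qquad\delta=1/(1000nK^3),\qquad\sigma_k=\delta^{n+1-k},\qquad k\in[n].
\]
There are $n+1$ states, with $p_k=\sigma_k^2/w_k$ for $k\in[n]$ and the remaining mass in the last state. Summing geometric series gives
\begin{equation}\label{geo}
\sum_{j<k}\sigma_j\le2\delta\sigma_k,\qquad\sum_{j\le k}p_j\le2K\delta\sigma_k,\qquad\sum_{j\le n}\sigma_j\le2\delta,\qquad p_{n+1}\ge\tfrac12 .
\end{equation}
Let $H(t)=\sum_{j=1}^n\sigma_j(2t-\sigma_j)_+$ and $h=H/H(1)$. This distortion function is convex, and its slopes are at most $2$ because $H(1)\ge\sum_j\sigma_j$. Define $z_{n+1}=0$ and $z_k-z_{k+1}=H(1)w_k/\sigma_k^2$. All data have polynomial encoding length. With $Q_k=q_1+\dots+q_k$,
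\[
\rho_{h,\bq}(\bz)=\sum_{k=1}^nw_kH(Q_k)/\sigma_k^2 .
\]
Writing $q_k=p_k+\sigma_kx_k$ for $k\in[n]$, we have
\[
I_\phi(\bq,\bp)=\sum_{k=1}^nw_kx_k^2+\frac1{p_{n+1}}\Big(\sum_{k=1}^n\sigma_kx_k\Big)^2 .
\]

Let $\bq\in\D$. Then $\sum_kw_kx_k^2\le1$, so $|x_k|\le K$. By \eqref{geo}, $|Q_k/\sigma_k-x_k|\le4K\delta$, and thus $0\le Q_k\le2K\sigma_k$. Consider the terms of $H(Q_k)/\sigma_k^2$. Those with $j>k$ vanish, since $2Q_k\le4K\delta\sigma_j\le\sigma_j$. Those with $j<k$ add up to at most $8K\delta$. The term $j=k$ is within $8K\delta$ of $(2x_k-1)_+$. Therefore
\begin{equation}\label{approx}
|\rho_{h,\bq}(\bz)-F(x)|\le16nK\delta=0.016/K^2,\qquad F(x)\triangleq\sum_{k=1}^nw_k(2x_k-1)_+ .
\end{equation}

Write $w(J)=\sum_{k\in J}w_k$. Suppose that $w(J)=1$ for some $J$. Take $x_k=1-\delta$ on $J$ and $x_k=0$ elsewhere. By \eqref{geo}, this defines a probability vector with $I_\phi(\bq,\bp)\le(1-\delta)^2+8\delta^2\le1$. Since $F(x)=1-2\delta$, \eqref{approx} gives $R_h(\bz)\ge1-0.018/K^2$.

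Otherwise $|w(J)-1|\ge1/K$ for all $J$, and hence $|1-\sqrt{w(J)}|\ge1/(3K)$. For $\bq\in\D$ and $J=\{k:x_k>1/2\}$, the Cauchy--Schwarz inequality gives
\[
F(x)\le2\sqrt{w(J)}-w(J)=1-\big(1-\sqrt{w(J)}\big)^2\le1-1/(9K^2).
\]
By \eqref{approx}, $R_h(\bz)\le1-0.095/K^2$.

Take $c=1-0.05/K^2$ and $\epsilon=0.01/(K^2\osc(\bz))$. An approximation as in (i) separates the two cases. A system as in (ii) is solvable exactly when no subset sums to $K$. Deciding whether a rational quadratic function takes a non-positive value on a rational polyhedron is in NP \citep{V90}. The complement of \textsc{Subset Sum} would thus lie in NP, and $\mathrm{NP}=\mathrm{coNP}$ would follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relax}}]
For $\ba\in\A$ and $c=R_h(\bz(\ba))+\epsilon_N$, the proof of Theorem~\ref{thm:RC} constructs a solution of \eqref{RC} with $\by=\bar\by(\bz(\ba))\in[0,1]^L$. Hence $V_N^{\mathrm{cvx}}\le V+\epsilon_N$.

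Now take any feasible solution of \eqref{Pcvx}, and let $\bar\by=\bar\by(\bz(\ba))$. Since $\bz(\ba)\le\bz$, inequality \eqref{dom} gives
\[
T_{\bar\by}(s_l)=T_{\bz(\ba)}(s_l)\le T_\bz(s_l)\le T_\by(s_l),\qquad l\in[L].
\]
Both $T_{\bar\by}$ and $T_\by$ are affine between grid points, so $\bar\by\preceq\by$. Both vectors lie in $[0,1]^L$. We apply Lemma~\ref{lem:bin} with \eqref{shift} and \eqref{mod}, then the definition of $\Gamma$, and then Lemma~\ref{lem:net}:
\[
R_h(\bz(\ba))\le R_h(\bar\by)+\epsilon_N\le R_h(\by)+\Gamma+\epsilon_N\le W(\by)+\Gamma+\epsilon_N\le c+\Gamma+\epsilon_N .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
A \textsc{Label Cover} instance over a finite alphabet $\Sigma$ is a bipartite graph with a map $\varpi_e:\Sigma\to\Sigma$ for each edge $e=(v',v)\in E$. A labeling $\ell$ of the vertices satisfies $e$ if $\varpi_e(\ell(v'))=\ell(v)$. We use the following consequence of the PCP theorem and parallel repetition \citep{ALMSS,Raz}. For every $\delta\in(0,1)$ there is a $\Sigma$ for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\delta$ of them.

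\emph{Step 1: a fixed pair of losses.} Choose $[0,1]$-valued $Z\preceq Y$ with $R_h(Z)>R_h(Y)+\gamma$. By Strassen's theorem and monotonicity of $R_h$, we may replace $Z$ by $\mathbb E[Y\mid Z]$. The pair then has the following description. An index $k$ is drawn from a finite set with probability $\alpha_k>0$. Given $k$, an index $j$ is drawn from a finite set with probability $\beta_{kj}>0$. Finally, $Y=y_{kj}\in[0,1]$ and $Z=\zeta_k\triangleq\sum_j\beta_{kj}y_{kj}$.

Both $R_h(Y)$ and $R_h(Z)$ are continuous in the data $(\alpha,\beta,y)$. Indeed, $R_h$ is $1$-Lipschitz in the values. By \eqref{shift} and \eqref{mod}, changing each probability by a factor in $[1/\mu,\mu]$ changes $R_h$ by at most $\omega_h(1-1/\mu)$. We may therefore take the data to be rational.

Choose $\psi\in\Psi$ with $\rho_{h\circ\psi}(Z)>R_h(Y)+\gamma$. The function $h\circ\psi$ is continuous. By \eqref{choquet} and bounded convergence, $\rho_{h\circ\psi}$ is continuous under convergence in law of $[0,1]$-valued variables. Since $R_h\ge\rho_{h\circ\psi}$, there is a rational $\delta\in(0,1)$ such that, for every $[0,1]$-valued $Z'$ coupled with $Z$,
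\begin{equation}\label{stable}
\mathbb E(Z'-Z)^2\le\delta\quad\Longrightarrow\quad R_h(Z')>R_h(Y)+\gamma .
\end{equation}
Fix the alphabet $\Sigma$ for this $\delta$. Everything chosen so far depends only on $h,\phi,r,\gamma$.

\emph{Step 2: the instance.} Let a \textsc{Label Cover} instance be given. A decision $\ba$ assigns to each vertex $v$ a probability vector $\ba_v$ on $\Sigma$, subject to
\begin{equation}\label{marg}
a_v(\sigma)=\sum_{\sigma':\,\varpi_e(\sigma')=\sigma}a_{v'}(\sigma'),\qquad e=(v',v)\in E,\ \sigma\in\Sigma .
\end{equation}
This defines the polytope $\A$. A labeling that satisfies all edges gives a point of $\A$ made of unit vectors. If $\A$ is empty, which linear programming detects, we thus have a no-instance. Assume that it is not empty.

A state is a tuple $(e,k,(j_\sigma)_{\sigma\in\Sigma})$. Under $\bp$, the edge $e=(v',v)$ is uniform on $E$, and $k$ is drawn independently according to $\alpha$. Given $(e,k)$, the indices $j_\sigma$ are independent with probabilities $(\beta_{kj})_j$. The loss in this state is
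\[
\sum_{\sigma\in\Sigma}a_v(\sigma)\,y_{kj_\sigma}\in[0,1],
\]
which is linear in $\ba$. There are $O(|E|)$ states. Their probabilities are multiples of $1/(D|E|)$ for a constant integer $D$. Splitting states therefore makes $\bp$ uniform, and by Lemma~\ref{lem:rep} this does not affect $R_h$.

Realize $Z$ on the state space as $\zeta_k$. Given $(e,k)$, the loss has mean $\zeta_k$ and variance $\|\ba_v\|_2^2\operatorname{Var}(Y\mid k)\le\|\ba_v\|_2^2$. Hence
\begin{equation}\label{var}
\Delta(\ba)\triangleq\mathbb E(\bz(\ba)-Z)^2\le\frac1{|E|}\sum_{(v',v)\in E}\|\ba_v\|_2^2 .
\end{equation}

\emph{Step 3: the two cases.} In a no-instance, take any $\ba\in\A$ and label the vertices independently according to their probability vectors. By \eqref{marg}, the edge $(v',v)$ is satisfied with probability $\|\ba_v\|_2^2$. The right-hand side of \eqref{var} is thus the expected fraction of satisfied edges, so $\Delta(\ba)\le\delta$.

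In a yes-instance, the unit vectors of a satisfying labeling give a loss with the law of $Y$. Hence $V\le R_h(Y)$. By \eqref{stable}, every $\ba\in\A$ with $R_h(\bz(\ba))\le V+\gamma$ has $\Delta(\ba)>\delta$.

Since $\Delta(\ba)$ is computable in polynomial time, any decision within $\gamma$ of optimal distinguishes the two cases.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gamma}}]
We first recall why $\rho_g$ respects $\preceq$ when $g$ is a concave distortion function. Take $0=P_0<\dots<P_n=1$ such that $Z^\downarrow$ and $Y^\downarrow$ are constant on each $(P_{k-1},P_k)$. Let $\kappa_1\ge\dots\ge\kappa_n\ge0$ be the difference quotients of $g$ over these intervals, and $\kappa_{n+1}=0$. Then $\rho_g(Z)=\sum_k(\kappa_k-\kappa_{k+1})T_Z(P_k)$, and likewise for $Y$.

(i) For a concave profile $\psi$, the distortion function $\hat h\circ\psi$ is concave. So $R_{\hat h}$ respects $\preceq$. For $[0,1]$-valued $Z\preceq Y$, we get
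\[
R_h(Z)\le R_{\hat h}(Z)\le R_{\hat h}(Y)\le R_h(Y)+\max(\hat h-h).
\]

(ii) The same chain with $\rho_g$ and $\rho_{\hat g}$ gives $\Gamma\le\sup(\hat g-g)$. Conversely, let $s=\theta s'+(1-\theta)s''$ with $s'<s''$ and $0<\theta<1$. On $[0,1]$ with Lebesgue measure, let $Y$ be the indicator of $[0,s]$. Let $Z$ arise from $Y$ by averaging over $(s',s'']$, where it takes the value $1-\theta$. Then $Z\preceq Y$ and
\[
\rho_g(Z)-\rho_g(Y)=\theta g(s')+(1-\theta)g(s'')-g(s).
\]
Since $\Gamma\ge0$, taking the supremum over $s',s'',\theta$ gives $\Gamma\ge\sup(\hat g-g)$.

(iii) By continuity of $h$, there are $t_0<t'<t''<1$ and $0<\theta<1$ such that, with $t=\theta t'+(1-\theta)t''$,
\[
\eta\triangleq\theta h(t')+(1-\theta)h(t'')-h(t)>0 .
\]
The function $\Phi_s$ is convex and vanishes at $s$. Hence there is $x\in(s,t_0)$ with $\Phi_s(x)=r$, and $\Phi_s>r$ on $(x,1]$. Let $\psi$ be the two-piece profile with vertex $(s,x)$, which has cost $r$. Consider five states with cumulative nominal probabilities $s,\psi^{-1}(t'),\psi^{-1}(t),\psi^{-1}(t''),1$.

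By Jensen's inequality, $I_\phi(\bq,\bp)\ge\Phi_s(q_1)$. Thus $q_1\le x$ on $\D$. By strict convexity, $q_1=x$ forces $q_2/p_2=\dots=q_5/p_5$. The only member of $\D$ with $q_1=x$ is therefore the vector $\bq^*$ with cumulative sums $x,t',t,t'',1$.

For $0<\epsilon<1$, let
\[
Y_\epsilon=(1,\epsilon,\epsilon,0,0),\qquad Z_\epsilon=(1,\epsilon,(1-\theta)\epsilon,(1-\theta)\epsilon,0).
\]
Since $\psi$ is affine on $[s,1]$, we have $p_3/(p_3+p_4)=1-\theta$. So $Z_\epsilon$ averages $Y_\epsilon$ over states $3$ and $4$, and $Z_\epsilon\preceq Y_\epsilon$. Let $\bq^\epsilon$ attain $R_h(Y_\epsilon)$ on the compact set $\D$. Then
\begin{align*}
R_h(Z_\epsilon)&\ge\rho_{h,\bq^*}(Z_\epsilon)=(1-\epsilon)h(x)+\epsilon(h(t)+\eta),\\
R_h(Y_\epsilon)&\le(1-\epsilon)h(x)+\epsilon h(q_1^\epsilon+q_2^\epsilon+q_3^\epsilon).
\end{align*}
As $\epsilon\to0$, every limit point of $\bq^\epsilon$ maximizes $h(q_1)$ over $\D$. Since $h$ is strictly increasing, $\bq^\epsilon\to\bq^*$. Hence $R_h(Z_\epsilon)-R_h(Y_\epsilon)\ge\epsilon(\eta-o(1))$, which is positive for small $\epsilon$.

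(iv) If $h$ is concave, apply (i). Otherwise, by continuity, $h$ is not concave on $[t_0,1]$ for some $t_0\in(0,1)$. As $s\to0$, we have $\Phi_s(t_0)\ge s\phi(t_0/s)\to\infty$, so (iii) applies.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cuts}}]
The function $g$ in \eqref{tv} equals $7/40+2s/5$ on $(0,1/2]$, equals $3/8+5(s-1/2)/2$ on $[1/2,3/4]$, and equals $1$ thereafter. Hence $g(s)\ge3s/4$ on $[0,1]$. Every $\ba\in\A$ has nominal mean $1/2$, so \eqref{choquet} gives $R_h(\ba)\ge3/8$.

For $\bq\in\D$, put $\nu_i=(p_i-q_i)_+\in[0,1/m]$. Then $\theta\triangleq\sum_i\nu_i=\sum_i(q_i-p_i)_+\le1/4$. For every $J\subset[m]$ of size $m/2$,
\[
\sum_{i\in J}q_i\le\frac12+\theta-\sum_{i\in J}\nu_i .
\]
Draw $J$ uniformly at random. A sum of $n$ draws without replacement from numbers in $[0,b]$ falls at least $t$ below its mean with probability at most $\exp(-2t^2/(nb^2))$ \citep[Section~6]{H63}. With $n=m/2$, $b=1/m$ and $t=1/16$, we find that $\sum_{i\in J}\nu_i>\theta/2-1/16$ except with probability at most $e^{-m/64}$.

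If $|\mathcal U|<e^{m/64}$, the union bound gives one $J$ with $\sum_{i\in J}q_i\le1/2+1/8+1/16=11/16$ for all $\bq\in\mathcal U$. Its indicator vector lies in $\A$. Under each $\bq\in\mathcal U$, its evaluation is at most $h(11/16)=3/8-1/40$.

At iteration $j$, Algorithm~3 of \citet{JLH} solves the min--max problem over a set $\mathcal U$ of at most $j$ vectors. It stops only when that value is within its tolerance of the robust evaluation of the current decision, which is at least $3/8$. For a tolerance below $1/40$, this requires $j\ge e^{m/64}$.
\end{proof}

\end{document}
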